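\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prob}{Problem}

\newcommand{\St}{\mathsf{St}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\pay}{\mathsf{Payoff}}
\newcommand{\Susp}{\mathsf{Susp}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\swdp}{\mathsf{SWDP}}
\newcommand{\podp}{\mathsf{PODP}}
\newcommand{\nep}{\mathsf{NEP}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\bp}{\beta_2\mathsf{P}}
\newcommand{\dtime}{\mathsf{DTIME}}
\newcommand{\eve}{\textsf{Eve}}
\newcommand{\adam}{\textsf{Adam}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

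\title{History-Determinism and the Fine-Grained Complexity\\
of Relevant Equilibria in Concurrent Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which $\omega$-regular winning conditions one can decide in
polynomial time whether a concurrent game has a pure Nash equilibrium that is
Pareto optimal, or that meets a welfare threshold, and what the degree of the
polynomial is. Transition tables are explicit, strategies see states but not
actions, and each agent evaluates a fixed condition $L$ on her own partial
colouring of the states. Both problems are $\np$-hard unless $L$ is
prefix-independent and accepted by a deterministic B\"uchi automaton. In the
latter case, let $h$ be the least number of states of a history-deterministic
coB\"uchi automaton for the complement of $L$. Games of size $N$ can then be
solved in time $O(N^{\log_2h+c})$ for an absolute constant $c$. For every such
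$L$ with $h\geq3$, time $O(N^{\log_2h-\epsilon})$ would refute the Strong
Exponential Time Hypothesis.

When conjunctions or lexicographic lists of B\"uchi objectives are part of the
input, both problems and plain equilibrium existence are complete, under Turing
reductions, for polynomial time with $O(\log^2N)$ nondeterministic bits. This
locates a problem that Bouyer, Brenguier, Markey and Ummels left between $\p$
and $\np$.
\end{abstract}

\section{Introduction}

Games on finite graphs model systems whose components pursue goals of their
own. Rational synthesis~\cite{FKL} looks for a joint behaviour of such
components from which none of them wishes to depart, usually a Nash equilibrium
(NE). An equilibrium may satisfy few of the goals, so one asks for equilibria
that are also good for the agents as a group. Brihaye et al.~\cite{BBGT} call
these \emph{relevant}.

Bhaduri~\cite{Bha} studies two such questions for pure strategies in concurrent
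games. The Social Welfare Decision Problem ($\swdp$) asks for an NE with at
least a given number of winners. The Pareto Optimal Decision Problem ($\podp$)
asks for an NE whose set of winners cannot be enlarged by any play. B\"uchi
objectives are the only one of the six classes in that paper for which these
problems are placed in $\p$.

We ask how far this tractability extends and what it costs. \emph{For which
$\omega$-regular conditions are the two problems polynomial, and which property
of the condition determines the exponent?} The exponent is of particular
interest in concurrent games. A transition table of size $N$ allows up to
$\log_2N$ agents to move together. After an unexpected transition any of them
may be the deviator, so all must be punished at once. A constant cost per agent
therefore shows up in the degree of the running time.

Table~\ref{tab} summarises our answers. Unless $\p=\np$, the polynomial cases
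are exactly the \emph{recurrence conditions}, which require some regular
pattern to occur infinitely often. Under the Strong Exponential Time Hypothesis
(SETH), the exponent for such a condition $L$ is $\log_2h(L)$ up to an absolute
additive constant. Here $h(L)$ is the size of a smallest history-deterministic
coB\"uchi automaton for the complement of $L$. B\"uchi conditions are the case
$h(L)=1$. The lower bound holds for each condition individually, in the model
where a state may be uncoloured for an agent. The dependence on $h(L)$ is due
to concurrency, since one exponent serves for all recurrence conditions on
turn-based games.

We also treat objectives that are part of the input. For conjunctions of
B\"uchi objectives, relevant equilibria can be found in time $N^{O(\log N)}$,
whereas constrained NE existence, with lower and upper bounds on the payoffs,
is $\np$-complete~\cite{BBMU}. So the agreement between social welfare and
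constrained existence seen in~\cite{Bha} fails for this extension of B\"uchi
objectives, unless $\np$ has quasi-polynomial algorithms.

\begin{table}[t]
\centering
\begin{tabular}{|p{5cm}||p{7cm}|c|}
\hline
\textbf{Objective} & $\swdp$ \textbf{and} $\podp$ & \textbf{Theorem}\\
\hline
Fixed recurrence condition $L$ &
Time $O(N^{\log_2h(L)+c})$; under SETH, not
$O(N^{\log_2h(L)-\epsilon})$ if $h(L)\geq3$ & \ref{thm:exp}\\
\hline
Any other fixed $\omega$-regular $L$ & $\np$-hard & \ref{thm:np}\\
\hline
Conjunctive or lexicographic B\"uchi &
$\bp$-hard and in $\p^{\bp}$ & \ref{thm:conj}\\
\hline
Recurrence objectives given by automata (monitors) &
$\dtime(N^{O(\log N)})$-complete, hence not in $\p$ & \ref{thm:qp}\\
\hline
\end{tabular}
\caption{Results for pure equilibria and explicit transition tables. The
constant $c$ is absolute, and $\bp$ is polynomial time with $O(\log^2N)$
nondeterministic bits.}
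\label{tab}
\end{table}

\subsection{Related Work}

Bouyer et al.~\cite{BBMU} introduced the suspect game and used it to classify
NE existence and constrained NE existence in concurrent games. For conjunctive
and lexicographic B\"uchi objectives, their Table~2 lists NE existence as
$\p$-hard and in $\np$. Theorem~\ref{thm:conj} determines it up to Turing
reductions. Our characterisation of outcomes is a special case of theirs. Our
pruning of strongly connected components adapts the B\"uchi algorithms of
Ummels~\cite{Umm} and of~\cite{BBMU}, and our reductions use a many-agent form
of the matching pennies gadgets of~\cite{BBMU}.

Relevant equilibria were studied for turn-based reachability games
in~\cite{BBGT} and for the standard objectives of concurrent games
in~\cite{Bha}. Neither paper treats arbitrary fixed conditions or the exponent
of the polynomial cases. With general automata in the input, equilibrium
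problems are much harder than those solved here. NE existence is
$\mathsf{PSPACE}$-hard for deterministic B\"uchi automata~\cite{BBMU}, and
$\mathsf{PSPACE}$-complete for $\omega$-automatic preferences on turn-based
arenas~\cite{BFGR}.

History-deterministic automata were proposed by Henzinger and
Piterman~\cite{HP} as a tool for solving games. In the coB\"uchi case they can
be exponentially smaller than deterministic automata~\cite{KS} and can be
minimised in polynomial time~\cite{AK}. Casares et al.~\cite{CCL} relate the
size of history-deterministic Rabin automata to memory in Muller games. The
structural facts in the proof of Lemma~\ref{lem:code} have counterparts
in~\cite{AK} and in the theory of sofic shifts~\cite[Section~3.3]{LM}. What we
add is a way to turn every state of a minimal automaton into computational
hardness.

Storing the tape of a machine in several automata goes back to
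Kozen~\cite{Koz}. Unconditional polynomial lower bounds for games were obtained
by Adachi et al.~\cite{AIK}. Section~\ref{sec:qp} uses both ideas.

\section{Preliminaries}

\subsection{Notation}

The empty word is $\varepsilon$. Logarithms are binary, vectors are ordered
componentwise, and running times refer to a random access machine. B\"uchi and
coB\"uchi acceptance is placed on transitions. An automaton is
\emph{history-deterministic} if its transitions can be chosen as a function of
the input read so far, so as to give an accepting run on every word of its
language.

SETH states that there is no $\gamma<1$ such that, for every $r$,
satisfiability of $r$-CNF formulas with $m$ variables can be decided in time
$2^{\gamma m}m^{O(1)}$. The Exponential Time Hypothesis (ETH) excludes time
$2^{o(m)}$ for $r=3$; see~\cite{IP}. The class $\bp$ consists of the languages
accepted in polynomial time with $O(\log^2n)$ nondeterministic bits on inputs
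of length $n$~\cite{KF}.

\subsection{Concurrent Game Structures}

A \emph{concurrent game structure} has finite sets $\St$ of states and $\Agt$
of agents, and an initial state $s_0$. At each state, each agent has a finite
nonempty set of actions. A \emph{move} $\bar a$ at $s$ consists of one such
action per agent and leads to a state $\tr(s,\bar a)$. The pairs
$(s,\tr(s,\bar a))$ are the \emph{edges}. Infinite paths are \emph{plays} and
finite paths are \emph{histories}; both are sequences of states. A
\emph{component} is any nonempty set of edges that forms a strongly connected
graph. An SCC is a maximal component.

The function $\tr$ is given as a table, and $N$ denotes the size of the whole
input. An agent is \emph{active} at $s$ if she has at least two actions there.
We write $d$ for the largest number of agents active at one state, so that
$2^d\leq N$. The structure is \emph{turn-based} if $d\leq1$.

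A \emph{strategy} maps each history to an action available at its last state.
Strategies are thus pure and do not see past actions. A profile of strategies
and a starting state determine a play, called the \emph{outcome}.

\subsection{Concurrent Games and Solution Concepts}

A \emph{game} also gives each agent $i$ a payoff $\pay_i(\pi)\in\mathbb N$ on
each play $\pi$. If the payoffs are $0$ and $1$, we speak of losing and
winning. A profile is an NE if no agent can raise her payoff from $s_0$ by
changing only her own strategy. The \emph{welfare} of a play is the sum of its
payoffs. A play from $s_0$ is \emph{Pareto optimal} if no play from $s_0$ has a
strictly greater payoff vector.

A \emph{condition} is a language $L\subseteq C^\omega$ over a finite set of
colours. It is \emph{prefix-independent} if
$a\alpha\in L\Leftrightarrow\alpha\in L$ for all $a\in C$ and
$\alpha\in C^\omega$.

\begin{defn}
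In an \emph{$L$-game}, each agent $i$ has a colouring
$c_i:\St\to C\cup\{\varepsilon\}$ such that every cycle contains a state $s$
with $c_i(s)\neq\varepsilon$. She wins the play $\pi$ if $c_i(\pi)\in L$.
\end{defn}

In constructions, we let an agent \emph{read} a word by inserting a chain of
states that spells the word for her and is uncoloured for the others. A
\emph{terminal} is a lasso of states without choices. On a terminal, each agent
can be made to read any prescribed ultimately periodic word.

\subsection{Rational Synthesis Problems}

\begin{prob}[$\swdp$]
Given a game and $v\in\mathbb N$, is there an NE whose outcome has welfare at
least $v$?
\end{prob}

\begin{prob}[$\podp$]
Given a game, is there an NE whose outcome is Pareto optimal?
\end{prob}

\begin{prob}[$\nep$]
Given a game, is there an NE?
\end{prob}

\subsection{The Suspect Game}

We recall the method of~\cite{BBMU} for payoffs that are unchanged by removing
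a finite prefix of the play. Let $\Susp(s,\bar a,t)$ be the set of agents who
can make the game go from $s$ to $t$ when all other agents follow $\bar a$. If
$t\neq\tr(s,\bar a)$, all these agents are active at $s$.

Fix a vector $v\in\mathbb N^{\Agt}$. The pair $(t,P)$, with $P\subseteq\Agt$,
is \emph{$v$-punishable} if there is a profile from $t$ against which each
$i\in P$ gets at most $v_i$, whatever strategy she alone switches to.

In the \emph{suspect game}, at position $(t,P)$, \eve\ chooses a move $\bar a$
and \adam\ chooses an edge $(t,t')$. The next position is
$(t',P\cap\Susp(t,\bar a,t'))$. \eve\ wins if every agent $i$ who stays in the
second coordinate forever gets at most $v_i$ on the sequence of states. From a
given position, a strategy of \eve\ amounts to a profile. An agent of $P$ stays
forever exactly when she can produce the sequence of states against that
profile. Hence \eve\ wins from $(t,P)$ if and only if this pair is
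$v$-punishable.

An edge $(s,s')$ is \emph{$v$-secure} if there is a move $\bar a$ with
$\tr(s,\bar a)=s'$ such that $(t,\Susp(s,\bar a,t))$ is $v$-punishable for
every $t\neq s'$. If $v\leq v'$, then every $v$-secure edge is $v'$-secure.

\begin{lem}[after~\cite{BBMU}]\label{lem:secure}
A play $\pi$ from $s_0$ is the outcome of an NE if and only if all its edges
are $\pay(\pi)$-secure.
\end{lem}

\begin{proof}
Suppose that an NE with outcome $\pi$ prescribes $\bar a$ after a prefix of
$\pi$ ending in $s$. Each agent of $\Susp(s,\bar a,t)$ can follow this prefix,
move to $t$, and then play as she likes. The continuation of the NE from $t$
therefore punishes all of them.

Conversely, follow $\pi$ using moves that witness security. At the first
departure from $\pi$, switch to the corresponding punishing profile. An agent
who causes this departure alone is one of its suspects, so she does not gain.
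\end{proof}

\section{Monitors and Equilibria}

This section provides one algorithm and one reduction scheme.
Section~\ref{sec:main} applies them to the individual classes of objectives.

\subsection{Monitors}

\begin{defn}
A \emph{monitor} over an alphabet $\Sigma$ is a finite nonempty set $Q$ with a
partial function $\delta:Q\times\Sigma\to Q$. It \emph{admits} an infinite word
if some suffix of the word labels an infinite run, from any state. A condition
$L$ is a \emph{recurrence condition} if some monitor admits exactly the words
outside $L$. The least number of states of such a monitor is denoted by $h(L)$.
\end{defn}

We extend $\delta$ to words and to sets of states. A finite word $u$ is
\emph{fatal} if $\delta(Q,u)=\emptyset$. As $Q$ is finite, an infinite word
that labels no run has a fatal prefix. So a word is not admitted exactly when
it has infinitely many disjoint fatal factors.

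Monitors with one state give precisely the B\"uchi conditions. The condition
``each of $m$ colours recurs'' has a monitor with $m$ states, where state $j$
loops on every colour but $j$. The condition ``the factor $a^m$ recurs'' has a
monitor that counts consecutive $a$'s from $0$ to $m-1$.

Our proofs use only monitors. The next proposition translates them into
standard terms.

\begin{prop}\label{prop:hd}
A condition $L$ is a recurrence condition if and only if it is
prefix-independent and accepted by a deterministic B\"uchi automaton. In that
case, $h(L)$ is the least number of states of a history-deterministic coB\"uchi
automaton for $C^\omega\setminus L$.
\end{prop}

\begin{proof}
A recurrence condition is prefix-independent by definition. A deterministic
B\"uchi automaton for it tracks $\delta(Q,u)$, and returns to $Q$ by an
accepting transition whenever this set becomes empty. Conversely, if $L$ is
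prefix-independent, every reachable state of a deterministic B\"uchi automaton
for $L$ accepts $L$. These states and their non-accepting transitions form a
monitor for the complement.

Given a monitor, choose any initial state. Whenever $\delta(q,a)$ is undefined,
add rejecting $a$-transitions from $q$ to all states. The resulting coB\"uchi
automaton accepts only admitted words. Resolve each choice by joining a run of
the monitor on a longest possible suffix of the input read so far. If an
infinite run starts at position $j$, every later choice joins a run that
started no later than $j$. There are finitely many such runs, and each is
abandoned at most once. The automaton is therefore history-deterministic and
accepts all admitted words.

For the other inequality we use the normal form of~\cite{KS}; see
also~\cite{AK}. Every history-deterministic coB\"uchi automaton has an
equivalent one, with no more states, in which all states are reachable, all
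$a$-successors of a state accept the same language, and each state has at most
one non-rejecting $a$-transition. Each state then accepts a residual of
$C^\omega\setminus L$, which is $C^\omega\setminus L$ itself. So the
non-rejecting transitions form the required monitor.
\end{proof}

The following lemma is the source of the lower bound. It lets one agent check
that a value from a set of size $h(L)$ is eventually reported consistently.

\begin{lem}\label{lem:code}
Let $L$ be a recurrence condition with $h(L)\geq2$. There are a set $Q$ of size
$h(L)$ and nonempty words $w_{q,p}$, for $q,p\in Q$, with the following
properties.
\begin{enumerate}
\item[(a)] For all $q,p_1,p_2,\ldots\in Q$, the word
$w_{q,p_1}w_{q,p_2}\cdots$ is not in $L$.
\item[(b)] If $q_0,q_1,\ldots$ is not eventually constant, then
$w_{q_1,q_0}w_{q_2,q_1}w_{q_3,q_2}\cdots$ is in $L$.
\end{enumerate}
\end{lem}

\begin{proof}
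Take a smallest monitor $(Q,\delta)$ for the complement of $L$. Delete all
transitions between different strongly connected parts. This preserves the
admitted words, since an infinite run eventually stays in one part. Every state
lies on a cycle, as otherwise it could be removed.

Let $F(q)$ be the set of finite words $u$ for which $\delta(q,u)$ is defined.
These sets are pairwise distinct. Indeed, equality of the sets is preserved by
transitions, and merging states with equal sets does not change which words
label runs.

We claim that each $q$ has a word $r_q$ with $\delta(Q,r_q)=\{q\}$. Let $D$ be
the part containing $q$. First, some word $u$ satisfies
$\emptyset\neq\delta(Q,u)\subseteq D$. If $D=Q$, take $u=\varepsilon$. If
$D\neq Q$ and there is no such $u$, every finite word with a run in $D$ also
has a run outside $D$. By the pigeonhole principle the same holds for infinite
words, so $D$ could be removed, contradicting minimality. Next, while
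$\delta(Q,u)$ contains distinct states $p$ and $p'$, append to $u$ a word
belonging to exactly one of $F(p)$ and $F(p')$. The set $\delta(Q,u)$ becomes
smaller and stays nonempty. When it is a singleton, append the label of a path
to $q$. This proves the claim.

Now fix $q$ and $p$. Choose $u\in F(q)$, taking $u\notin F(p)$ if
$F(q)\not\subseteq F(p)$. Some state $q'$ in the part of $q$ satisfies
$\delta(q',r_q)=q$. Let $u'$ be a nonempty word leading from $\delta(q,u)$ to
$q'$, and put $w_{q,p}=uu'r_q$. Then
\[
\delta(q,w_{q,p})=q,\qquad \delta(Q,w_{q,p})=\{q\},
\]
and $\delta(p,w_{q,p})$ is undefined if $F(q)\not\subseteq F(p)$.

The first equality gives (a). For (b), we have
$F(q_j)\not\subseteq F(q_{j-1})$ for infinitely many $j$. Otherwise the sets
$F(q_j)$ would eventually decrease, hence stabilise, and so would the states
$q_j$. For each such $j\geq2$, the factor
$w_{q_{j-1},q_{j-2}}w_{q_j,q_{j-1}}$ is fatal.
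\end{proof}

\subsection{Computing the Best Equilibria}

\begin{defn}
A class of games is \emph{monitored} if its payoffs are prefix-independent and
the following objects exist and can be computed in polynomial time.
\begin{enumerate}
\item[(M1)] For each component $H$, a vector $\val(H)$ that bounds the payoff
vector of every infinite path in $H$ from above and is attained by one of them.
\item[(M2)] For each agent $i$ and number $v_i$, a monitor over $\St$ that
admits a play $\pi$ if and only if $\pay_i(\pi)\leq v_i$.
\end{enumerate}
For a game in the class, $h$ denotes the largest number of states of the
monitors in (M2).
\end{defn}

By (M1), $H'\subseteq H$ implies $\val(H')\leq\val(H)$.

\begin{lem}\label{lem:monitored}
Suppose that each agent is given a monitor over $\St$ with at most $h$ states,
and loses exactly the plays that it admits. Such games are monitored, with the
same $h$. In particular, for a recurrence condition $L$, the $L$-games are
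monitored with $h=h(L)$.
\end{lem}

\begin{proof}
For (M2), use the given monitor when $v_i=0$, and one state with all loops
otherwise.

For (M1), call an agent \emph{hopeful} if, for every state $t$ of $H$ and every
state $q$ of her monitor, some path of $H$ from $t$ has no run from $q$. This
is a reachability test in the product of $H$ and the monitor. If she is
hopeful, we obtain a fatal path in $H$ by killing the surviving runs one after
another. Take a closed walk in $H$ that contains such a path for every hopeful
agent. Repeating it forever makes all of them win. If an agent is not hopeful,
let $(t,q)$ witness this. Every infinite path of $H$ is a suffix of one that
starts at $t$, and the latter has a run from $q$. So she loses every infinite
path of $H$.

In an $L$-game, let a state $s$ act on a smallest monitor as $c_i(s)$ does,
with $\varepsilon$ acting as the identity.
\end{proof}

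To solve the suspect game, one could form its product with the automata of
Proposition~\ref{prop:hd}. The usual quadratic algorithm for coB\"uchi games
would then cost $h^{2d}N^{O(1)}$. The next lemma avoids this squaring.

\begin{lem}\label{lem:punish}
In a monitored game, the $v$-secure edges can be computed in time
$h^dN^{O(1)}$ for each payoff vector $v$.
\end{lem}

\begin{proof}
We need only the positions $(t,P)$ in which all agents of $P$ are active at a
common state. These positions are closed under the moves of the suspect game.
There are at most $|\St|\cdot N$ of them, because a state with $k$ active
agents has at least $2^k$ table entries. Let $(Q_i,\delta_i)$ be the monitor
for $\pay_i\leq v_i$.

For a set $Z$ of positions, define a safety game $S(Z)$ on triples
$(t,P,\bar q)$ with $\bar q\in\prod_{i\in P}Q_i$. A round is played as in the
suspect game and leads to some $(t',P')$. If $(t',P')\in Z$, then \eve\ wins at
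once. Otherwise $q_i$ is replaced by $\delta_i(q_i,t')$ for each $i\in P'$, and
\adam\ wins at once if one of these values is undefined. \eve\ wins all
infinite plays. This game has size $h^dN^{O(1)}$ and can be solved in linear
time.

Start with $Z=\emptyset$. Add to $Z$ every $(t,P)$ such that \eve\ wins $S(Z)$
from $(t,P,\bar q)$ for some $\bar q$, and repeat until nothing changes. This
takes polynomially many iterations. We show that the final $Z$ is the winning
region of \eve\ in the suspect game.

From a newly added position, \eve\ follows her safety strategy. If the play
reaches the previous $Z$, she wins by induction and prefix-independence.
Otherwise, the monitor of every agent who stays forever has an infinite run, so
she also wins.

Now take a position outside the final $Z$. For every $\bar q$, \adam\ can force
one of the runs from $\bar q$ to die while the play avoids $Z$. All positions
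$(t,\emptyset)$ are in $Z$, so the set of suspects stays nonempty. He plays in
phases. At the start of a phase he sets $R_i=Q_i$ for each suspect $i$, and he
updates $R_i$ by $\delta_i$ along the play. While the sets of all current
suspects are nonempty, he picks $\bar q\in\prod_{i\in P}R_i$ and forces one of
its runs to die. This decreases $\sum_{i\in P}|R_i|$. Eventually the set of
some current suspect is empty, and the phase ends. That phase is fatal for her
monitor. Some agent $i$ ends infinitely many phases in this way. She stays a
suspect forever and gets more than $v_i$, so \adam\ wins.

Once $Z$ is known, security is checked by going through the transition table.
\end{proof}

\begin{theorem}\label{thm:alg}
For a monitored game, one can compute in time $h^dN^{O(1)}$ a list of at most
$|\St|$ payoff vectors of NEs, such that the payoff vector of every NE is below
a listed one. The problems $\swdp$, $\podp$ and $\nep$ can be decided within
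the same bound.
\end{theorem}

\begin{proof}
Call an edge \emph{$v$-usable} if it lies on a finite path from $s_0$ all of
whose edges are $v$-secure. Call a component $H$ \emph{stable} if all its edges
are $\val(H)$-usable.

If $H$ is stable, reach it along $\val(H)$-secure edges and continue with a
path in $H$ that attains $\val(H)$. By Lemma~\ref{lem:secure}, this is an NE
outcome. Conversely, let $\pi$ be an NE outcome, and let $H$ consist of the
edges that it takes infinitely often. Then $\pay(\pi)\leq\val(H)$. So all edges
of $\pi$ are $\val(H)$-secure, and $H$ is stable.

The algorithm is as follows. Usability always refers to the whole game.
\begin{enumerate}
\item Let $E$ be the set of all edges.
\item While some SCC $H$ of $E$ contains an edge that is not $\val(H)$-usable,
delete that edge from $E$.
\item List $\val(H)$ for the SCCs $H$ of $E$.
\end{enumerate}
Every final SCC is stable. No edge of a stable component $H'$ is ever deleted:
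the current SCC $H\supseteq H'$ has $\val(H)\geq\val(H')$, so the edges of $H'$
are $\val(H)$-usable. Hence the list has the stated properties. The algorithm
calls Lemma~\ref{lem:punish} polynomially often.

The list answers $\nep$ and $\swdp$ directly. If the payoff vector of an NE is
Pareto optimal, it must itself be listed. A listed vector is Pareto optimal
exactly when it is not strictly below $\val(H)$ for any SCC $H$ of the whole
game that is reachable from $s_0$. This decides $\podp$.
\end{proof}

\subsection{From Two-Player Games to Equilibria}

A \emph{trial} $\cT$ is a finite turn-based arena for \eve\ and \adam, with an
initial vertex and prefix-independent objectives $\Omega_1,\ldots,\Omega_k$.
Every vertex has a successor, and those of \adam\ have exactly two. Larger
choices are implemented by binary trees. \eve\ \emph{wins the trial} if she has
a strategy all of whose plays lie outside $\Omega_1\cup\dots\cup\Omega_k$.

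The concurrent game $\cG(\cT)$ has an agent $0$ and \emph{suspects}
$1,\ldots,k$. At a new initial state, all $k+1$ agents choose a bit. If the sum
is even, the play enters a terminal where only agent $0$ wins. If it is odd,
the play enters $\cT$, where agent $0$ loses and suspect $i$ has objective
$\Omega_i$. Agent $0$ moves at the vertices of \eve. At a vertex of \adam, each
suspect chooses a bit, and the parity of the sum selects the successor. The
size of $\cG(\cT)$ is at most $2^k$ times a polynomial in $k$ and the size of
$\cT$.

\begin{lem}\label{lem:trial}
If \eve\ wins $\cT$, then $\cG(\cT)$ has a Pareto optimal NE of welfare $1$.
Otherwise it has no NE.
\end{lem}

\begin{proof}
A profile whose outcome enters $\cT$ is not an NE, because agent $0$ gains by
flipping her first bit. Consider a profile whose outcome enters the terminal.
This outcome is Pareto optimal, being the only play from $s_0$ that agent $0$
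wins. Her strategy induces a strategy of \eve, and every strategy of \eve\
arises in this way. Against the fixed strategies of the others, any one suspect
can enter $\cT$ and select either successor at each vertex of \adam. She can
thus produce exactly the plays of $\cT$ consistent with the strategy of \eve.
So the profile is an NE if and only if that strategy wins the trial.
\end{proof}

\section{Relevant Equilibria for Classes of Objectives}\label{sec:main}

\subsection{Games with a Fixed Recurrence Condition}

\begin{theorem}\label{thm:exp}
There is an absolute constant $c$ such that the following hold for every
recurrence condition $L$, and for each of $\swdp$, $\podp$ and $\nep$ on
$L$-games.
\begin{enumerate}
\item The problem can be decided in time $O(N^{\log h(L)+c})$, and in time
$O(N^c)$ on turn-based games.
\item If SETH holds and $h(L)\geq3$, it cannot be decided in time
$O(N^{\log h(L)-\epsilon})$ for any $\epsilon>0$.
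\end{enumerate}
\end{theorem}

The restriction $h(L)\geq3$ leaves out only cases where the excluded running
time would be sublinear.

\begin{proof}
Write $h=h(L)$. The upper bounds follow from Lemma~\ref{lem:monitored} and
Theorem~\ref{thm:alg}, since $h^d\leq N^{\log h}$. The degrees of the other
polynomial factors do not depend on $L$.

For the lower bound, suppose that time $O(N^{\log h-\epsilon})$ suffices. By
decreasing $\epsilon$, we may assume $\log h-\epsilon\geq1$. Choose an integer
$g$ so large that, with $b=\lfloor g\log h\rfloor$,
\[
\gamma=\frac gb\,(\log h-\epsilon)<1.
\]
Take $Q$ and the words $w_{q,p}$ from Lemma~\ref{lem:code}, and fix a
surjection from $Q^g$ onto $\{0,1\}^b$.

Let $\varphi$ be an $r$-CNF formula with $m$ variables, all of which occur in
it. We may assume that its clauses are nonempty and distinct, so that there are
$O(m^r)$ of them. Divide the variables into $\lceil m/b\rceil$ blocks of size
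at most $b$, and assign $g$ suspects to each block. There are
$k=g\lceil m/b\rceil$ suspects. Through the surjection, values in $Q$ for the
suspects of a block determine truth values for its variables.

The trial goes through the clauses cyclically. At a clause, \eve\ declares a
value in $Q$ for every suspect whose block meets the clause. Only declarations
that satisfy the clause are available to her. Then, for each of these suspects
in turn, \adam\ chooses $p\in Q$ and the suspect reads $w_{q,p}$, where $q$ is
her declared value. The objective of a suspect is to read a word of $L$.

If $\varphi$ is satisfiable, \eve\ fixes values that encode a satisfying
assignment and always declares them. All suspects lose by
Lemma~\ref{lem:code}(a). If $\varphi$ is unsatisfiable, \adam\ always chooses
for $p$ the previous value declared for the same suspect, with an arbitrary
first choice. If every suspect's values were eventually constant, their limits
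would satisfy all clauses. So some suspect's values are not eventually
constant, and she wins by Lemma~\ref{lem:code}(b). Thus \eve\ wins the trial if
and only if $\varphi$ is satisfiable.

It remains to present $\cG(\cT)$ as an $L$-game. The condition $L$ is
$\omega$-regular and prefix-independent, and it is neither empty nor universal
because $h>1$. So there are nonempty words $x,y$ with $x^\omega\in L$ and
$y^\omega\notin L$. They provide the terminal, and agent $0$ reads $y$ at every
vertex of $\cT$. Every cycle of $\cT$ passes through all clauses, so every
agent reads a nonempty word on it.

For fixed $L$, $g$ and $r$, each clause contributes a constant number of
vertices. The game therefore has size $2^{gm/b}m^{O(1)}$ and can be built
within that time. By Lemma~\ref{lem:trial}, the assumed algorithm decides
satisfiability in time $2^{\gamma m}m^{O(1)}$; for $\swdp$ we use threshold
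$1$. Since $\gamma$ does not depend on $r$, this contradicts SETH.
\end{proof}

\subsection{Games with Any Other Fixed Condition}

We show that Theorem~\ref{thm:exp} covers every polynomial case of $\swdp$ and
$\podp$, unless $\p=\np$.

\begin{theorem}\label{thm:np}
If $L$ is $\omega$-regular and is not a recurrence condition, then $\swdp$ and
$\podp$ are $\np$-hard on turn-based $L$-games.
\end{theorem}

\begin{proof}
Let $\varphi$ be a 3-CNF formula. At the initial state, agent $0$ either
\emph{opts out}, entering a terminal where she alone wins, or enters a sequence
of gadgets. There is one gadget for each variable, where she chooses its value.
It is followed, after all variable gadgets, by one gadget for each clause,
where she chooses values for the variables of the clause that satisfy it. Other
agents are sometimes offered an \emph{exit} to a terminal. A play is
\emph{complete} if it enters the gadgets and nobody exits. Agent $0$ wins the
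complete plays and loses after any exit. One further agent, who never moves,
wins exactly the complete plays.

We shall ensure two properties. If $\varphi$ is satisfiable, some complete play
is an NE outcome and has a maximal set of winners among complete plays. If
$\varphi$ is unsatisfiable, no complete play is an NE outcome.

These properties suffice. In the first case, that NE has welfare at least $2$.
It is Pareto optimal, because the further agent wins only complete plays. In
the second case, opting out is the only possible NE outcome, because agent $0$
wins in every NE. It has welfare $1$ and is dominated by every complete play.

By Proposition~\ref{prop:hd}, one of the following cases applies.

\emph{Case 1: $L$ is prefix-independent but has no deterministic B\"uchi
automaton.} By Landweber's theorem~\cite{Lan}, a deterministic Muller automaton
for $L$ has a reachable accepting loop contained in a rejecting loop. Let $x$
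and $z$ label closed walks from a common state that cover these two loops,
respectively. An infinite product of factors $x$ and $z$ is then in $L$ exactly
when it uses $z$ finitely often.

We adapt the coB\"uchi reduction of~\cite{Umm}. Arrange the gadgets in a cycle,
and let every agent read $x$ at the start of each pass. Add an agent for each
literal $\ell$. She reads $z$ whenever a choice in a gadget makes $\ell$ false.
Whenever a variable gadget makes $\ell$ true, she is offered an exit on which
she wins.

In a complete NE outcome, the agents of the literals chosen in the variable
gadgets of the first pass must win. So eventually no choice makes these
literals false, and they satisfy $\varphi$. Conversely, suppose that agent $0$
always follows one satisfying assignment and nobody exits. Every agent who gets
to move wins, so this is an NE outcome. Its set of winners is maximal among
complete plays, since the agents of two opposite literals cannot both win such
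a play.

\emph{Case 2: $L$ is not prefix-independent.} There are a colour $a$ and a word
$\alpha$ such that exactly one of $\alpha$ and $a\alpha$ is in $L$. For this
$a$, such words form an $\omega$-regular set, so we can take $\alpha$
ultimately periodic. Put $f(j)=1$ if $a^j\alpha\in L$, and $f(j)=0$ otherwise.
Since $f$ is not constant, it either has an ascent or drops from $1$ to $0$ and
stays there. After replacing $\alpha$ by a suitable $a^j\alpha$, we have
\[
\text{(i) } f(0)=0 \text{ and } f(1)=1,
\qquad\text{or}\qquad
\text{(ii) } f(0)=1 \text{ and } f(j)=0 \text{ for all } j\geq1.
\]

The gadgets are now traversed once. For each occurrence of a variable in a
clause, add two \emph{checkers}. Let $\xi$ and $\eta$ be the values chosen for
this variable in its own gadget and in the clause gadget. In these two gadgets,
the first checker reads $a^{\xi}$ and $a^{1-\eta}$, and the second reads
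$a^{1-\xi}$ and $a^{\eta}$. If $\xi=\eta$, each reads one $a$. Otherwise one of
them reads nothing. No other colours occur outside the terminals.

After the gadgets, each checker in turn is offered an exit. If all decline, the
play enters a final terminal. In case (i), checkers read $a\alpha$ after an
exit and $\alpha$ on the final terminal. In case (ii), they read $\alpha$ after
an exit and $a\alpha$ on the final terminal.

In both cases a checker who has read nothing gains by exiting, and one who has
read a single $a$ does not. So a complete play is an NE outcome exactly when
its choices are consistent, and such a play exists exactly when $\varphi$ is
satisfiable. In case (i), everybody wins that play. In case (ii), all complete
plays have the same winners. Maximality holds in either case.
\end{proof}

\subsection{Conjunctive and Lexicographic B\"uchi Games}

Now the input gives each agent $i$ sets $F_{i,1},\ldots,F_{i,m_i}\subseteq\St$,
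with $m_i\geq1$. A play determines a bit vector for her, whose $j$th entry says
whether $F_{i,j}$ is visited infinitely often. Her \emph{conjunctive} payoff is
the conjunction of the bits. Her \emph{lexicographic} payoff is the vector read
as a binary number. These payoffs induce the conjunction and lexicographic
preorders of~\cite{BBMU}.

\begin{theorem}\label{thm:conj}
For conjunctive payoffs and for lexicographic payoffs, each of $\swdp$, $\podp$
and $\nep$ has the following properties.
\begin{enumerate}
\item It is $\bp$-hard under polynomial-time many-one reductions and belongs to
$\p^{\bp}$. In particular, it is in $\p$ if and only if $\bp=\p$.
\item It can be decided in time $N^{O(\log N)}$, and in polynomial time when
$d$ is bounded.
\item Under ETH, it cannot be decided in time $N^{o(\log N)}$ and is not
$\np$-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} These games are monitored. For (M1), use a path that
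visits every state of $H$ infinitely often.

For (M2), let $u$ be a bit vector. The vector of agent $i$ is componentwise
below $u$ exactly when the play eventually avoids $\bigcup_{j:u_j=0}F_{i,j}$.
One monitor state with loops expresses this. A conjunctive payoff is $0$
exactly when the vector is below one of the $m_i$ vectors with a single zero.
The vector is lexicographically at most $u$ exactly when it is componentwise
below $u$, or below $(u_1,\ldots,u_{j-1},0,1,\ldots,1)$ for some $j$ with
$u_j=1$. So monitors with at most $m_i+1$ states suffice, and all their
transitions are loops. Theorem~\ref{thm:alg} gives item~2.

The only step of that algorithm that may take more than polynomial time is in
Lemma~\ref{lem:punish}. It asks whether \eve\ wins $S(Z)$ from $(t,P,\bar q)$
for some $\bar q$. A tuple $\bar q$ has $O(d\log N)=O(\log^2N)$ bits. As the
monitors have only loops, its entries never change, and the part of $S(Z)$
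reachable from $(t,P,\bar q)$ has polynomial size. The question is therefore in
$\bp$, which gives membership in $\p^{\bp}$.

\emph{Lower bounds.} Take a Boolean circuit whose variables form $k$ blocks of
$b$ bits. We may assume that it has binary conjunctions and disjunctions, and
that its leaves are literals. The trial starts at the output gate. \eve\
chooses an input of each disjunction, and \adam\ an input of each conjunction.
From a leaf, the play returns to the output gate. Suspect $i$ has a set
$F_{i,\theta}$ for each $\theta\in\{0,1\}^b$. It consists of the literals of
block $i$ that are false under $\theta$. Her objective is to visit all these
sets infinitely often.

If $(\theta_1,\ldots,\theta_k)$ satisfies the circuit, \eve\ stays on gates
that are true under it. No $F_{i,\theta_i}$ is visited, so she wins. If the
circuit is unsatisfiable, \adam\ cycles through all assignments, one per pass.
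In each pass he stays on false gates and reaches a false literal. If every
suspect $i$ had a set $F_{i,\theta_i}$ visited only finitely often, the passes
for $(\theta_1,\ldots,\theta_k)$ would give a contradiction. So \eve\ wins the
trial exactly when the circuit is satisfiable.

Let the terminal of $\cG(\cT)$ be a single looping state, which alone forms the
only set of agent $0$. For conjunctive payoffs, put it in no set of a suspect
and apply Lemma~\ref{lem:trial}. For lexicographic payoffs, put it in every set
of each suspect except her last. A suspect then gains by entering $\cT$ exactly
when she visits all her sets infinitely often. The proof of
Lemma~\ref{lem:trial} applies unchanged, except that the welfare is now at
least $1$.

The game has size $2^{O(k+b)}$ times a polynomial in the size of the circuit.
An instance of length $n$ of a language in $\bp$ yields a circuit of polynomial
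size with $O(\log^2n)$ variables. Taking $k,b=O(\log n)$ proves $\bp$-hardness.
For a 3-CNF formula with $m$ variables, take $k=b=\lceil\sqrt m\rceil$. Then
$N=2^{O(\sqrt m)}$, so time $N^{o(\log N)}$ would be $2^{o(m)}$. Finally,
$\np$-hardness together with item~2 would also contradict ETH.
\end{proof}

\subsection{Games with Monitors in the Input}\label{sec:qp}

General monitors can update the values that they store. This gives lower bounds
that need no hypothesis.

\begin{theorem}\label{thm:qp}
Suppose that the input gives each agent a monitor over $\St$, and that she
loses exactly the plays it admits. Then $\swdp$, $\podp$ and $\nep$ are
complete for $\dtime(N^{O(\log N)})$ under polynomial-time many-one reductions.
In particular, they are not in $\p$.
\end{theorem}

\begin{proof}
Membership follows from Lemma~\ref{lem:monitored} and Theorem~\ref{thm:alg},
with $h\leq N$ and $d\leq\log N$.

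For space-constructible $S(n)\geq\log n$, deterministic time $2^{O(S(n))}$
equals alternating space $O(S(n))$~\cite{CKS}. So take an alternating machine
that uses space $O(\log^2n)$, has two transitions from each non-halting
configuration, and halts on all branches. Divide its work tape into
$k=\lceil\log n\rceil$ blocks of $O(\log n)$ cells. The set $M$ of possible
contents of a block has polynomial size, and we may assume $|M|\geq2$.

Each block is assigned to a suspect. Every agent has a monitor with state set
$M$, on which the vertices act through three kinds of colours. The colour
\emph{idle} acts as the identity. The colour \emph{reset} sends every state to
the blank content. For $a,b\in M$, the colour $(a,b)$ sends $a$ to $b$ and is
undefined elsewhere. Vertices are idle unless stated otherwise. An agent loses
on an idle loop and wins on a loop coloured $(a,b)$ with $a\neq b$, so all
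terminals that we need are available.

The initial vertex of the trial is coloured reset for every suspect and starts
a simulation of the machine. The arena stores the control state and the head
positions. One step of the simulation has four stages.
\begin{enumerate}
\item \eve\ declares a content $a$ for the block under the work head.
\item A transition for this content is chosen, by \eve\ if the control state is
existential and by \adam\ if it is universal.
\item The suspect of that block reads $(a,b)$, where $b$ is the updated
content.
\item \adam\ either continues or returns to the initial vertex.
\end{enumerate}
An accepting control state leads back to the initial vertex. So does a head
that leaves its range, which can happen only after a false declaration. A
rejecting control state leads to a terminal where all suspects win.

If the machine accepts, \eve\ declares truthfully and follows an accepting
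strategy. Every suspect's monitor then has an infinite run, so she wins the
trial. If the machine rejects, \adam\ follows a rejecting strategy and restarts
as soon as \eve\ makes a false declaration. Each attempt ends in rejection or
in a false declaration. Such a declaration completes a fatal factor for the
suspect concerned, beginning at her previous non-idle colour. So either the
rejecting terminal is reached, or some suspect sees infinitely many disjoint
fatal factors. In both cases \eve\ loses.

The trial has polynomial size and $2^k\leq2n$, so Lemma~\ref{lem:trial} gives
the reduction. The last claim follows from the time hierarchy theorem.
\end{proof}

\begin{cor}
For every $e\geq1$ there is a recurrence condition $L$ such that none of
$\swdp$, $\podp$ and $\nep$ can be decided in time $O(N^e)$ on $L$-games.
\end{cor}

\begin{proof}
Every language in $\p$ has an alternating machine that uses space $O(\log n)$.
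For such a machine, the blocks above have constant length. So $M$ is fixed, and
the construction produces $L$-games for one recurrence condition $L$. The trial
has $O(n\log n)$ vertices, so the reduction takes time $O(n^{c'})$ for a
constant $c'$ independent of the machine. Apply it to a language in $\p$ that
cannot be decided in time $O(n^{c'e})$, which exists by the time hierarchy
theorem.
\end{proof}

\section{Conclusion}

For pure equilibria in explicit concurrent games, and assuming $\p\neq\np$, the
fixed $\omega$-regular conditions with polynomial welfare and Pareto problems
are exactly the recurrence conditions. Under SETH, their exponent is the
logarithm of the size of a minimal history-deterministic coB\"uchi automaton
for the complement, up to an absolute additive constant. The same method places
conjunctive and lexicographic B\"uchi games at the level of $\bp$.

We have not determined the additive constant. Also, the lower bounds for
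arbitrary fixed conditions use states that are uncoloured for some agents. It
would be interesting to know which parameter replaces $h(L)$ when every agent
must read a colour at every step and $L$ has no neutral colour.

\end{document}
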